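\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dB}{\dot B}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\Large\textbf{Exact minimax risk for the non-ergodic fractional Ornstein--Uhlenbeck process with periodic mean}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X$ solve $dX_t=(L(t)+\alpha X_t)dt+dB^H_t$ on $[0,T]$, where $0<H<1$ and the periodic function $L=\sum_{i=1}^p\mu_i\phi_i$ has unknown coefficients. For $\alpha>0$ the usual estimators of $\alpha$ have Cauchy-type limit laws, which leaves open how small the mean squared error can be. We find the asymptotic minimax risk, with its constant, for every loss $|x|^r$, $r>1$. It has order $T^{(1-r)/2}e^{-\alpha T}$ and is attained by an explicit correction of the maximum likelihood estimator. Maximum likelihood itself loses a factor $T^{r/2}$, and least squares loses at least as much. If the sign of $\alpha$ is unknown, the answer depends on the periodic mean: either nothing is lost, or the best risk has order $\sqrt{\log T}\,e^{-\alpha T}$. We give the criterion, the constant, and one estimator that is optimal in both cases and for $\alpha<0$.
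\end{abstract}

\noindent{\bf AMS Classification Numbers:} 60G22; 62C20; 62F12; 62M09.

\section{Introduction}

For an ergodic diffusion, the central limit theorem for a drift estimator usually comes with convergence of moments, and the Fisher information tells us whether the estimator can be improved. Explosive diffusions are less well understood. Estimators converge exponentially fast, but their limit laws have no mean. The optimality theory of non-ergodic models (see \cite{BS}) therefore uses a random normalization or a bounded function of the normalized error. It does not say how small the mean squared error can be, or which estimator makes it smallest.

We answer these questions for the fractional Ornstein--Uhlenbeck process with periodic mean,
\begin{equation}\label{model}
X_0=0,\qquad dX_t=(L(t)+\alpha X_t)\,dt+dB^H_t,\qquad 0\le t\le T.
\end{equation}
Here $B^H$ is a fractional Brownian motion with any index $H\in(0,1)$, and $L=\sum_{i=1}^p\mu_i\phi_i$. The $\phi_i$ are bounded, $1$-periodic and orthonormal in $L^2[0,1]$, and $V$ denotes their span; $p=0$ is allowed. The unknown parameter is $\theta=(\mu,\alpha)$. A continuous record determines $H$, so we treat it as known.

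The earlier work closest to ours is the following.
\begin{itemize}
\item ``Ergodic'' case $\alpha<0$: The maximum likelihood estimator (MLE) was studied in \cite{DFK} for $H=\frac12$, and least squares estimators (LSE) in \cite{DFW,BEV} for $H>\frac12$.
\item ``Non-ergodic'' case $\alpha>0$: Belfadli, Es-Sebaiy and Farah \cite{BEF} for $H\ge\frac12$, and Shevchenko and Woerner \cite{SW} for $H>\frac12$, proved that the error of the LSE of $\alpha$, multiplied by $e^{\alpha T}$, has a Cauchy-type limit. For $p=0$, the limit law of the MLE is in \cite{Tanaka}, and Kleptsyna and Le Breton \cite{KL} showed for $H\geq\frac12$ that its mean squared error has order $\sqrt T e^{-\alpha T}$; see \cite{LP} for the bias in discrete time. For $p=0$ and $H=\frac12$, Bercu, Coutin and Savy \cite{BCS} obtained sharp large deviations for the MLE, with a rate function that is flat on $(-\alpha,\alpha)$.
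\end{itemize}

These results concern particular estimators. We determine the optimal risk, and show that the standard estimators do not even have the optimal order. To our knowledge this is new already for the classical model $p=0$, $H=\frac12$, where it reads
\begin{align*}
\E\Big(\frac{X_T^2-T}{2\int_0^TX_t^2dt}-\alpha\Big)^2&\sim2\sqrt\pi\,\alpha^{5/2}\,T^{1/2}e^{-\alpha T},\\
\E\Big(\frac{X_T^2+T}{2\int_0^TX_t^2dt}-\alpha\Big)^2&\sim2\sqrt\pi\,\alpha^{3/2}\,T^{-1/2}e^{-\alpha T}.
\end{align*}
The first line is the known risk of the MLE. Changing the sign of the It\^o correction divides it by $\alpha T$, and no estimator improves on the second line on a set of parameters of positive measure. Theorems \ref{upper} and \ref{lower} prove the corresponding statements for \eqref{model}, for every $H$ and every loss $|x|^r$ with $r>1$.

The risk comes from the trajectories that fail to explode. These stay near the periodic solution $m$ of $m'=L+\alpha m$, and they look like an ergodic process with coefficients $(L+2\alpha m,-\alpha)$. This is why the periodic mean matters when the sign of $\alpha$ is unknown. If $m\notin V$, that ergodic process lies outside the model, and ignorance of the sign costs nothing. If $m\in V$, every estimator with the usual ergodic rate has risk at least of order $\sqrt{\log T}e^{-\alpha T}$. Theorems \ref{adapt} and \ref{adaptlower} give the exact constant.

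Our estimator maximizes the log-likelihood plus $\alpha T$. This is the leading term of the Jeffreys penalty, which was used for autoregressions by Phillips \cite{Phillips} and for bias reduction by Firth \cite{Firth}. The reflection $\alpha\mapsto-\alpha$ is a version of the equivalence of causal and non-causal Gaussian autoregressions \cite{BD}. The two-point argument for Theorem \ref{adaptlower} follows Lepskii \cite{Lepski} and Brown and Low \cite{BL}.

Section 2 studies the model conditionally on $X_T$. Section 3 gives the minimax risk, and Section 4 treats the unknown sign. Standard facts on the likelihood are collected in the Appendix.

Throughout, $\alpha\neq0$, $a=|\alpha|$, $N\sim\mathcal N(0,1)$, and limits are taken as $T\to\infty$. The positive constants $c,C$ never depend on $T$ or on the conditioning value $z$ introduced below.

\section{Some conditional moment properties}

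Put $c_H=\Gamma(2H+1)\sin(\pi H)$ and $f(\lambda)=c_H|\lambda|^{1-2H}$. For a $1$-periodic, locally square integrable $u$ with Fourier coefficients $u_k$, let
\[
[u]^2=\sum_{k\ne0}\frac{|u_k|^2}{f(2\pi k)}.
\]
We assume $[\phi_i]<\infty$, so that the likelihood exists. This is automatic for $H\le\frac12$, and it holds for every $H$ if the $\phi_i$ have bounded variation.

Let $\HH_T$ be the Hilbert space of Cameron--Martin drifts of $B^H$ on $[0,T]$, with norm $\|\cdot\|$. For $H=\frac12$ it is $L^2[0,T]$. The Appendix recalls the notation $g^\sharp$, the Wiener integral $\ip{u}{\dB}$, the It\^o integral $\delta(u)$ and the centered quadratic form $q(R)$. Let $P$ be the orthogonal projection of $\HH_T$ onto $V$, and put
\[
\Pi=\Id-P,\qquad I_T=\|\Pi X\|^2.
\]
The log-likelihood $\ell(\theta)$ is a concave quadratic function of $\theta$. Let $\hat\theta_T$ be the MLE, and let $\theta_T^*$ maximize $\ell(\theta)+\alpha T$. Completing the square in \eqref{lik} gives
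\begin{equation}\label{estimator}
\alpha^*_T=\hat\alpha_T+\frac{T}{I_T},
\end{equation}
and, with $L_T^*=\sum_i\mu^*_{T,i}\phi_i$,
\begin{equation}\label{errors}
\hat\alpha_T-\alpha=\frac{\delta(X)-\ip{PX}{P\dB}}{I_T},\qquad L_T^*-L=P\dB-(\alpha_T^*-\alpha)PX .
\end{equation}

Let $m$ be the $1$-periodic solution of $m'=L+\alpha m$, so that $m_k=L_k/(2\pi ik-\alpha)$. Define
\begin{equation}\label{J}
J=\frac1{2a}+\min_{u\in V}\sum_{k\in\mathbb Z}\frac{|m_k-u_k|^2}{f(2\pi k)},\qquad
\kappa=\frac{a^{2H-2}}{2c_H},\qquad \sigma^2=\frac{H\Gamma(2H)}{a^{2H}}.
\end{equation}
For $H>\frac12$ the term $k=0$ is omitted. For $H<\frac12$ it is replaced by the constraint $u_0=m_0$, which $u=-L/\alpha$ satisfies. Finally, put
\[
e_-(t)=e^{-at},\qquad e_+(t)=e^{a(t-T)},\qquad \sigma_T=\|e_-^\sharp\|,\qquad \nu=e_-^\sharp/\sigma_T .
\]
Then $\sigma_T^2\to\operatorname{Var}\int_0^\infty e^{-at}dB^H_t=\frac1{2\pi}\int_\R\frac{f(\lambda)}{a^2+\lambda^2}d\lambda=\sigma^2$.

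\begin{lemma}\label{norms}
We have $\|e_+\|^2=\|e_-\|^2\uparrow\kappa$ and $\|1\|=cT^{1-H}$. If $u$ is periodic with $u_0=0$, then $\|u\|^2\le CT[u]^2$ for $T\geq1$. If $W$ is a finite-dimensional space of periodic functions on which $[\,\cdot\,]$ is finite, then, uniformly in $u\in W$ and $z\in\R$,
\begin{equation}\label{gram}
\|u+ze_+\|^2=(1+o(1))\big(T[u]^2+\|1\|^2u_0^2+\kappa z^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Time reversal gives $\|e_+\|=\|e_-\|$, and self-similarity gives the formula for $\|1\|$. Let $\mathcal L$ be the Laplace transform. Then $\|e_-\|$ is the supremum of $|\mathcal Lg(a)|/\|g^\sharp\|$ over $g\in C_c^\infty(0,T)$, so it increases with $T$. The function $\sqrt{c_H}\,\zeta^{1/2-H}\mathcal Lg(\zeta)$ has norm $\|g^\sharp\|$ in the Hardy space of the right half-plane. Since $\zeta^{1/2-H}$ is outer, these functions have no common inner factor as $g$ ranges over $C_c^\infty(0,\infty)$. They are therefore dense, by the Beurling--Lax theorem \cite{Lax}. Evaluation at $a$ has squared norm $1/(2a)$, so $\|e_-\|^2\to(2ac_Ha^{1-2H})^{-1}=\kappa$.

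Let $u_0=0$, and take $\chi\in C_c^\infty(\R)$ equal to $1$ on $[0,1]$. The extension $u\chi(\cdot/T)$ has Fourier transform $T\sum_ku_k\hat\chi(T(\lambda-2\pi k))$. The rapid decay of $\hat\chi$ gives
\[
\sum_k|\hat\chi(T(\lambda-2\pi k))|\le C,\qquad T\int_\R\frac{|\hat\chi(T(\lambda-2\pi k))|}{f(\lambda)}d\lambda\le\frac{C}{f(2\pi k)}\quad(k\neq0).
\]
Hence \eqref{ext} and the Cauchy--Schwarz inequality give $\|u\|^2\le CT[u]^2$.

For \eqref{gram} it suffices to show that $\|u\|^2/T\to[u]^2$ when $u_0=0$, and that $u/\sqrt T$, $1/\|1\|$ and $e_+$ are asymptotically orthogonal. By the bound just proved, we may assume that $u$ is a trigonometric polynomial. The same extension gives $\limsup\|u\|^2/T\le[u]^2\int\chi^2$. For $\psi\in C_c^\infty(0,1)$ put $g(t)=\psi(t/T)\sum_ku_ke^{2\pi ikt}/f(2\pi k)$. Then
\[
T^{-1}\ip{g^\sharp}{u}\to[u]^2\int\psi,\qquad T^{-1}\|g^\sharp\|^2\to[u]^2\int\psi^2 .
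\]
Letting $\chi$ and $\psi$ approach $\mathbf 1_{[0,1]}$ proves $\|u\|^2/T\to[u]^2$. It follows that
\[
\|u-g^\sharp\|^2/T\to[u]^2\int_0^1(1-\psi)^2,
\]
which can be made arbitrarily small. Since $\int g\to0$ and $\int ge_+\to0$, the vector $u/\sqrt T$ is asymptotically orthogonal to the other two. Finally, by density and self-similarity, $1/\|1\|$ is approximated uniformly in $T$ by vectors $(T^{-H}\psi(\cdot/T))^\sharp$. Their scalar products with $e_+$ tend to $0$.
\end{proof}

Let $\gamma=\min(\frac12,1-H)$. By \eqref{gram}, for $u\in W$ and large $T$,
\begin{equation}\label{coercive}
\|u+ze_+\|^2\ge c\big(T^{2\gamma}\|u\|^2_{L^2[0,1]}+z^2\big).
\end{equation}
Define the deterministic quantities
\[
b=\begin{cases}\Pi(m-m(0)e_-),&\alpha<0,\\ \Pi(m+ze_+),&\alpha>0,\end{cases}
\qquad v^2=\|b\|^2+\frac T{2a}.
\]

\begin{lemma}\label{v}
If $\alpha<0$, then $v^2\sim JT$. If $\alpha>0$, then $v^2\sim JT+\kappa z^2$ and $\ip b\nu=o(v)$, uniformly in $z\in\R$. These statements are locally uniform in $\theta$, and $J$ is continuous.
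\end{lemma}

\begin{proof}
Fix $\theta$ and take $W=V+\R m$. The ratio $\|1\|^2/T$ tends to $0$, $1$ or $\infty$ according as $H>\frac12$, $H=\frac12$ or $H<\frac12$. Minimizing \eqref{gram} over $u\in m+V$ therefore gives the formulas for $v^2$. For $\alpha>0$, write $b=u+ze_+$ with $u\in W$. By \eqref{coercive},
\[
\sigma_T|\ip b\nu|=\Big|\int_0^Te^{-at}u(t)dt+zTe^{-aT}\Big|\le CT^{-\gamma}\|b\|.
\]
All these assertions amount to limits of scalar products among $\Pi m/\sqrt T$, $\Pi e_\pm$ and $\nu$. These vectors are equicontinuous in $\theta$ for $T\geq1$, which gives the local uniformity. For the first vector, use $\Pi m=\Pi m'/\alpha$ and Lemma \ref{norms}. For $e_\pm$, apply \eqref{ext} to one-sided exponentials. For $\nu$, integrate by parts in the Wiener integral.
\end{proof}

Write $K_cu(t)=\int_0^te^{c(t-s)}u(s)ds$, so that $X=K_\alpha(L+\dB)$. Define operators on $\HH_T$ by
\[
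Au(t)=\begin{cases}\int_0^te^{\alpha(t-s)}u(s)ds,&\alpha<0,\\[2pt] -\int_t^Te^{\alpha(t-s)}u(s)ds,&\alpha>0,\end{cases}
\qquad U=\Id+2\alpha A .
\]
For $\alpha>0$ the explosive part of $K_\alpha$ has rank one:
\begin{equation}\label{rankone}
K_\alpha=A+e^{\alpha T}\ip{e_-^\sharp}{\cdot\,}\,e_+,\qquad e^{\alpha T}\ip{e_-^\sharp}{e_+}=T .
\end{equation}
Its trace is exactly $T$, for every $H$. This is the origin of the correction \eqref{estimator}. In the next three lemmas, all bounds and limits are locally uniform in $\theta$.

\begin{lemma}\label{operator}
We have
\[
\|A\|_{op}\le C,\qquad \operatorname{rank}(U^*U-\Id)\le2,\qquad \tr A^2=0,\qquad \|A\|_{HS}^2=\frac T{2a}+O(1).
\]
\end{lemma}

\begin{proof}
Time reversal turns the operator $A$ for $\alpha=a$ into $-K_{-a}$, so we may take $\alpha=-a$. The Hilbert--Schmidt operator $A$ has no nonzero eigenvalue, since an eigenfunction would solve a homogeneous linear differential equation with initial value $0$. By Lidskii's theorem \cite{Simon}, $\tr A^2=0$.

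For $g\in C^1[0,T]$ we have $A^*g^\sharp=h^\sharp$, where $h(s)=\int_s^Te^{-a(t-s)}g(t)dt$. Extending both functions by zero gives
\[
\hat h(\lambda)=\frac{\hat g(\lambda)-\ip{g^\sharp}{e_-}}{a-i\lambda}.
\]
Thus $\|A\|_{op}\le a^{-1}+\sigma\sqrt\kappa$. If $g^\sharp\perp e_-$, then $|\hat g-2a\hat h|=|\hat g|$. So the quadratic form of $UU^*-\Id$ vanishes on the hyperplane $e_-^\perp$. Consequently $UU^*$ is the identity apart from two eigenvalues $s_-\le1\le s_+\le C$. Since $U$ has the inverse $\Id+2aK_a$, the same holds for $U^*U$. By \eqref{rankone},
\[
s_-^{-1/2}=\|U^{-1}\|_{op}=2ae^{aT}\sigma_T\|e_+\|+O(1),\qquad\text{so}\qquad -\log s_-=2aT+O(1).
\]
Now take $L=0$, and compute in two ways the relative entropy of the law of $X$ with drift $-a$ with respect to its law with drift $a$. By \eqref{lik} it equals $2a^2\|A\|^2_{HS}$. On the other hand, the bijection $X\mapsto\dot X-aX$ carries the two laws to those of $U\dB$ and $\dB$. The formula for Gaussian relative entropy gives
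\[
2a^2\|A\|_{HS}^2=\frac12\sum_{\pm}(s_\pm-1-\log s_\pm)=aT+O(1).\qedhere
\]
\end{proof}

Put $M_T=I_T(\hat\alpha_T-\alpha)$ if $\alpha<0$, and $M_T=I_T(\alpha^*_T-\alpha)$ if $\alpha>0$. We also need the statistic
\[
D_T=I_T\hat\alpha_T+T/2
\]
and, for $\alpha>0$, the variable
\[
Z=X_T-m(T)=e^{\alpha T}\big(\ip{e_-^\sharp}{\dB}-m(0)\big).
\]

\begin{lemma}\label{repr}
With deterministic remainders $O(1)$,
\begin{align}
I_T&=v^2+2\ip{A^*b}{\dB}+q(A^*\Pi A)+O(1),\label{I}\\
M_T&=\ip b{\dB}+q(\Pi A)+O(1),\label{M}\\
D_T&=\alpha\|b\|^2+\ip{U^*b}{\dB}+\frac1{4\alpha}q(U^*\Pi U-\Pi)+O(1).\label{D}
\end{align}
For $\alpha>0$ the right-hand sides are polynomials in $z$, evaluated at $z=Z$.
\end{lemma}

\begin{proof}
We have $K_\alpha L=m-m(0)e^{\alpha\cdot}$. For $\alpha<0$ this gives $X=m-m(0)e_-+A\dB$. For $\alpha>0$, \eqref{rankone} and \eqref{ito} give
\begin{equation}\label{X}
X=m+Ze_++A\dB,\qquad \delta(X)=\ip m{\dB}+Z\ip{e_+}{\dB}+q(A)-T .
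\end{equation}
In both cases $\Pi X=b+\Pi A\dB$. Since $\|\Pi A\|_{HS}^2=T/(2a)+O(1)$, we obtain \eqref{I}. Formulas \eqref{estimator} and \eqref{errors} give \eqref{M}, with remainder $-\tr(PA)$. Finally, $D_T=\alpha I_T+M_T-\operatorname{sgn}(\alpha)T/2$, and the symmetric part of $\alpha A^*\Pi A+\Pi A$ is $(U^*\Pi U-\Pi)/(4\alpha)$.
\end{proof}

For $\alpha>0$, let $\PP_z$ be the conditional law given $Z=z$, and let $\varphi_T$ be the density of $\mathcal N(-m(0),\sigma_T^2)$. For $Y\geq0$,
\begin{equation}\label{disint}
\E Y=e^{-\alpha T}\int_\R\E_z[Y]\,\varphi_T(e^{-\alpha T}z)\,dz .
\end{equation}
We write $Y=\OO(x)$ if, for every $k\geq1$, there is $C$ such that for all large $T$
\[
\E|Y|^k\le Cx^k\quad(\alpha<0),\qquad \E_z|Y|^k\le C(1+e^{-\alpha T}|z|)^Cx^k\ \text{ for all }z\quad(\alpha>0).
\]
The polynomial factor is harmless in \eqref{disint}, because $(1+|y|)^C\varphi_T(y)$ is bounded uniformly in $y$ and $T\geq1$.

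\begin{lemma}\label{moments}
We have
\[
I_T=v^2+\OO(v),\quad I_T^{-1}=\OO(v^{-2}),\quad M_T=\OO(v),\quad D_T=\alpha\|b\|^2+\OO(1+\|b\|).
\]
Moreover, $M_T/v\to N$ in law. For $\alpha>0$ this holds under $\PP_z$, uniformly for bounded $e^{-\alpha T}z$.
\end{lemma}

\begin{proof}
First consider the right-hand sides of \eqref{I}--\eqref{D} with $z$ fixed and no conditioning. The operator $U^*\Pi U-\Pi$ has bounded norm and bounded rank. The bounds for $I_T$, $M_T$ and $D_T$ then follow from Lemma \ref{operator}, \eqref{var} and the equivalence of moments in Wiener chaos.

Diagonalize the symmetric part of $A$. Up to $\OO(1)$, the expression \eqref{M} becomes
\[
\sum_i\big(b_iN_i+\lambda_i(N_i^2-1)\big),\qquad |\lambda_i|\le C,
\]
with independent standard normal $N_i$. Its variance is $\|b\|^2+\|A\|_{HS}^2+\tr A^2=v^2+O(1)$. Its cumulant of order $k\ge3$ is at most $C_k\sum_i(|\lambda_i|^k+b_i^2|\lambda_i|^{k-2})=O(v^2)$ in absolute value. Since $v^2\ge T/(2a)$, the normal limit holds uniformly in $b$.

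Conditioning on $Z=z$ amounts to replacing $\dB$ by $\dB+\rho\nu$, where
\begin{equation}\label{rho}
\rho=\frac{e^{-\alpha T}z+m(0)}{\sigma_T}-\ip\nu{\dB}.
\end{equation}
Every $L^k$ norm of $\rho$ is at most $C(1+e^{-\alpha T}|z|)$. The replacement adds $\rho\ip h\nu$ to $\ip h{\dB}$, and it adds
\[
\rho\ip{(R+R^*)\nu}{\dB}+\rho^2\ip{R\nu}\nu=\OO(\|R\|_{op})
\]
to $q(R)$. The three bounds therefore persist. So does the normal limit, because $\ip b\nu=o(v)$.

Finally, under $\PP$ if $\alpha<0$ and under $\PP_z$ if $\alpha>0$, the vector $\Pi X$ is Gaussian. Its covariance has bounded norm and trace $T/(2a)+O(1)$. Lemma \ref{negative} gives $I_T^{-1}=\OO(1)$. Since $I_T=v^2+\OO(v)$, Markov's inequality gives $\mathbf 1\{I_T<v^2/2\}=\OO(v^{-2})$. Together these give $I_T^{-1}=\OO(v^{-2})$.
\end{proof}

\section{Minimax risk}

Fix $r>1$ and let $\alpha>0$. As in \cite{BEF}, write $A_\infty=\int_0^\infty e^{-\alpha s}L(s)ds$, which equals $-m(0)$. Put
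\[
w=\lim_{T\to\infty}\frac{\varphi_T(0)}{\sqrt\kappa}=\alpha\sqrt{\frac{2\sin\pi H}{\pi}}\,\exp\Big(-\frac{\alpha^{2H}A_\infty^2}{\Gamma(2H+1)}\Big),\qquad
\beta_r=\int_\R\frac{dx}{(1+x^2)^{r/2}},
\]
and
\begin{equation}\label{R}
\mathcal R_T(\theta)=C_r(\theta)\,T^{(1-r)/2}e^{-\alpha T},\qquad C_r(\theta)=\beta_r\,\E|N|^r\,w\,J^{(1-r)/2}.
\end{equation}

\begin{theorem}\label{upper}
Let $0<H<1$ and $r>1$. Locally uniformly in $\theta\in\R^p\times(0,\infty)$,
\[
\E_\theta|\alpha_T^*-\alpha|^r\sim\mathcal R_T(\theta),\qquad
\E_\theta|\hat\alpha_T-\alpha|^r\sim\beta_{2r}\,w\,J^{1/2-r}\,T^{1/2}e^{-\alpha T}.
\]
In particular, the mean squared error of the MLE is asymptotically $T/(2J)$ times that of $\alpha_T^*$.
\end{theorem}

\begin{proof}
Put $z=x\sqrt T$. For fixed $x$, Lemmas \ref{v} and \ref{moments} give
\[
T^{r/2}\,\E_z\Big|\frac{M_T}{I_T}\Big|^r\to\frac{\E|N|^r}{(J+\kappa x^2)^{r/2}},\qquad
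\E_z\Big(\frac T{I_T}\Big)^r\to\frac1{(J+\kappa x^2)^r}.
\]
After multiplication by $\varphi_T(e^{-\alpha T}z)$, both left-hand sides are bounded by the integrable function $C(1+x^2)^{-r/2}$. Also
\[
\int_\R(J+\kappa x^2)^{-r/2}dx=\beta_r\kappa^{-1/2}J^{(1-r)/2}.
\]
Dominated convergence in \eqref{disint} proves the first assertion, and shows that
\[
\E(T/I_T)^r\sim\beta_{2r}wJ^{1/2-r}T^{1/2}e^{-\alpha T}.
\]
This is of larger order than $\mathcal R_T$, so \eqref{estimator} and Minkowski's inequality give the second assertion. The argument applies along every sequence $\theta_T\to\theta$, which proves the uniformity.
\end{proof}

We now show that both the order and the constant in \eqref{R} are optimal.

\begin{theorem}\label{lower}
Let $0<H<1$ and $r>1$, and let $K\subset\R^p\times(0,\infty)$ be a compact set of positive Lebesgue measure. Then
\[
\lim_{T\to\infty}\ \inf_{\check\alpha_T}\ \sup_{\theta\in K}\frac{\E_\theta|\check\alpha_T-\alpha|^r}{\mathcal R_T(\theta)}=1,
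\]
where the infimum is over all estimators. Consequently, every family of estimators satisfies $\limsup_T\E_\theta|\check\alpha_T-\alpha|^r/\mathcal R_T(\theta)\ge1$ for almost every $\theta$ with $\alpha>0$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper}. For the lower bound, we first check that
\begin{equation}\label{consistent}
\theta_T^*\to\theta\quad\text{in $\PP_z$-probability, for $z=x\sqrt T$ with $x$ fixed.}
\end{equation}
Indeed, $\alpha_T^*-\alpha=\OO(T^{-1/2})$ and $\|P\dB\|=\OO(1)$. The vector
\[
PX+L/\alpha=P(m'/\alpha+ze_++A\dB)
\]
has norm $\OO(\sqrt T)$. By \eqref{errors}, $L_T^*-L-(\alpha_T^*-\alpha)L/\alpha$ is an element of $V$ with norm $\OO(1)$. Its coefficients tend to $0$ by \eqref{coercive}, which proves \eqref{consistent}.

On $\R^{p+1}\times C[0,T]$ consider the measure
\[
Q(d\theta,dX)=T^{(r-1)/2}e^{\alpha T}\,\PP_\theta(dX)\,d\theta=T^{(r-1)/2}e^{\ell(\theta)+\alpha T}\,d\theta\,\PP_0(dX).
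\]
For each path, $\ell(\theta)+\alpha T$ is quadratic with center $\theta^*_T$. Hence $Q$ is invariant under the reflection $\theta\mapsto\theta'=2\theta_T^*-\theta$. By convexity,
\[
|\check\alpha_T-\alpha|^r+|\check\alpha_T-\alpha'|^r\ge2|\alpha_T^*-\alpha|^r .
\]
Let $G\supset K$ be open, with compact closure in $\{\alpha>0\}$. Using the invariance twice, we obtain
\begin{align*}
\int_{\theta\in K}|\check\alpha_T-\alpha|^rdQ
&\ge\int_{\theta\in K,\ \theta'\in K}|\alpha_T^*-\alpha|^rdQ\\
&\ge\int_{\theta\in K,\ \theta'\in G}|\alpha_T^*-\alpha|^rdQ-\int_{\theta\in G\setminus K}|\alpha_T^*-\alpha|^rdQ .
\end{align*}
By \eqref{consistent}, inserting the indicator of $\{\theta'\in G\}$ does not change the limit in the proof of Theorem \ref{upper} when $\theta\in K$. So the last line, which does not involve $\check\alpha_T$, tends to
\[
\int_KC_r(\theta)\,d\theta-\int_{G\setminus K}C_r(\theta)\,d\theta .
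\]
The integral we started from is at most $\int_KC_r\,d\theta$ times the supremum in the theorem. Letting $G$ decrease to $K$ proves the lower bound.

If the last assertion failed, there would be $\varepsilon>0$ and a compact set of positive measure on which the ratio is at most $1-\varepsilon$ for all large integers $T$. This contradicts the lower bound.
\end{proof}

For $H\ge\frac12$ and integer $T=n$, the LSE of \cite{BEF} is
\[
\alpha_n^{LS}=\frac{\frac12(X_n^2-n\mathbf 1_{\{H=1/2\}})-\frac1n\sum_i\int_0^n\phi_iX\,dt\int_0^n\phi_i\,dX}{\int_0^nX^2dt-\frac1n\sum_i\big(\int_0^n\phi_iX\,dt\big)^2}.
\]
Its risk exceeds $\mathcal R_n$ by a factor of order at least $n^{r/2}$, even if the loss is truncated.

\begin{theorem}\label{lse}
Let $\frac12\le H<1$ and $\alpha>0$. There are $\varepsilon,c>0$ such that, for all large $n$,
\[
\PP_\theta\big(|\alpha_n^{LS}-\alpha|>\varepsilon\big)\ge c\sqrt n\,e^{-\alpha n}.
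\]
\end{theorem}

\begin{proof}
Write $A\dB=Y-Y_ne_+$, where $Y_t=-\int_t^\infty e^{\alpha(t-s)}dB^H_s$. The process $Y$ is stationary and Gaussian, with variance $\sigma^2$ and covariance tending to $0$. Hence $n^{-1}\int_0^n(A\dB)^2dt\to\sigma^2$ in probability, and the covariance operator of $A\dB$ on $L^2[0,n]$ has norm $o(n)$. In particular $\|A\nu\|_{L^2[0,n]}=o(\sqrt n)$. Also $n^{-1}\int_0^n\phi_idB^H\to0$ in mean square. So the replacement \eqref{rho} does not affect these limits.

Let $(\cdot,\cdot)$ be the scalar product of $L^2[0,1]$. By \eqref{X}, in $\PP_z$-probability with $z=x\sqrt n$, we have $X_n^2/n\to x^2$ and
\[
\frac1n\int_0^nX^2dt\to(m,m)+\frac{x^2}{2\alpha}+\sigma^2,\quad
\frac1n\int_0^n\phi_iX\,dt\to(\phi_i,m),\quad
\frac1n\int_0^n\phi_i\,dX\to(\phi_i,m').
\]
Let $d$ be the distance from $m$ to $V$ in $L^2[0,1]$. Since $(m,m')=0$ and $m'-\alpha m\in V$, we have $\sum_i(\phi_i,m)(\phi_i,m')=-\alpha d^2$. Therefore
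\[
\alpha_n^{LS}-\alpha\to-\frac{\alpha\sigma^2+\frac12\mathbf 1_{\{H=1/2\}}}{x^2/(2\alpha)+\sigma^2+d^2}.
\]
The limit is bounded away from $0$ for $|x|\le1$. Apply Fatou's lemma in \eqref{disint}.
\end{proof}

\begin{remark}
The limit law does not reveal the gain. By Lemmas \ref{v} and \ref{moments}, both $e^{\alpha T}(\alpha_T^*-\alpha)$ and $e^{\alpha T}(\hat\alpha_T-\alpha)$ converge in law to $N/(\sqrt\kappa\,\xi)$, where $\xi\sim\mathcal N(A_\infty,\sigma^2)$ is independent of $N$.
\end{remark}

\section{Adaptation to the sign of the drift}

For $\alpha<0$, Lemmas \ref{v} and \ref{moments} give, locally uniformly,
\begin{equation}\label{ergodic}
\E_\theta|\hat\alpha_T-\alpha|^r\sim\E|N|^r\,(JT)^{-r/2}.
\end{equation}
This is the minimax risk there, by the proof of Theorem \ref{lower} with $\hat\theta_T$ in place of $\theta_T^*$ and $Q=T^{r/2}\PP_\theta(dX)d\theta$. However, $\alpha_T^*$ is inconsistent for $\alpha<0$, since $T/I_T\to1/J$. To choose between the two estimators, we maximize $\ell(\theta)+(\alpha T-\tau_T)_+$, where
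\[
\tau_T=\frac r2\log T+\sqrt{\log T}.
\]
The resulting estimator is
\begin{equation}\label{tilde}
\tilde\alpha_T=\hat\alpha_T+\frac T{I_T}\,\mathbf 1\{D_T>\tau_TI_T/T\}.
\end{equation}

\begin{lemma}\label{tail}
If $\alpha<0$, then $\PP_\theta(2aD_T>t)\le Ct^{p/2+1}e^{-t}$ for all $t\ge2$ and all large $T$.
\end{lemma}

\begin{proof}
Put $S=\Pi U$ and $h=2ab$. Let $F$ be the range of $\Id-S^*S$. By Lemma \ref{operator}, $\dim F\le p+2$. Since $\Pi\le\Id$, formula \eqref{D} gives
\[
2aD_T\le\tfrac12\ip{(\Id-S^*S)\dB}{\dB}+\ip{S^*h}{\dB}-\tfrac12\|h\|^2+C .
\]
The operator $S$ is isometric on $F^\perp$. Write $h=Sh_1+h_2$, with $h_1\in F^\perp$ and $h_2\perp SF^\perp$. Then $S^*h=h_1+S^*h_2$ and $S^*h_2\in F$. If $\eta$ is the projection of $\dB$ on $F$, the bound becomes
\[
2aD_T\le\tfrac12\|\eta\|^2-\tfrac12\|S\eta-h_2\|^2+\ip{h_1}{\dB}-\tfrac12\|h_1\|^2+C .
\]
Drop the second term. As $\eta$ and $\ip{h_1}{\dB}$ are independent, we get $\E e^{2asD_T}\le C(1-s)^{-p/2-1}$ for $0<s<1$. Apply Markov's inequality with $s=1-1/t$.
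\end{proof}

For $\alpha>0$ put
\[
\widetilde{\mathcal R}_T(\theta)=2^r\alpha^{r-1}w\,\sqrt{r\log T}\;e^{-\alpha T}.
\]

\begin{theorem}\label{adapt}
Let $0<H<1$ and $r>1$. For each fixed $\theta$ with $\alpha\neq0$,
\[
\E_\theta|\tilde\alpha_T-\alpha|^r\sim
\begin{cases}
\E|N|^r(JT)^{-r/2}&\text{if }\alpha<0,\\
\mathcal R_T(\theta)&\text{if }\alpha>0\text{ and }m\notin V,\\
\widetilde{\mathcal R}_T(\theta)&\text{if }\alpha>0\text{ and }m\in V.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $\alpha<0$. By Lemma \ref{moments}, $T/I_T=\OO(1)$, and the event $\{2aI_T/T<1-T^{-1/4}\}$ has probability $O(T^{-k})$ for every $k$. Off this event $T/I_T$ is bounded, and $\tilde\alpha_T\ne\hat\alpha_T$ implies $2aD_T>(1-T^{-1/4})\tau_T$. Lemma \ref{tail} gives
\[
\E|\tilde\alpha_T-\hat\alpha_T|^r\le C(\log T)^{p/2+1}e^{-\tau_T}+O(T^{-r})=o(T^{-r/2}).
\]
The first case now follows from \eqref{ergodic}.

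Let $\alpha>0$. Then $\tilde\alpha_T=\alpha_T^*-Y_T$, where $Y_T=(T/I_T)\mathbf 1\{D_T\le\tau_TI_T/T\}$. By Lemma \ref{moments},
\begin{equation}\label{test}
D_T-\frac{\tau_T}TI_T=\Big(\alpha-\frac{\tau_T}T\Big)\|b\|^2-\frac{\tau_T}{2\alpha}+\OO(1+\|b\|).
\end{equation}
If $\|b\|^2\ge2\tau_T/\alpha^2$ and $T$ is large, the deterministic part is at least $\alpha\|b\|^2/2$. Markov's inequality and $T/I_T=\OO(1)$ then give
\begin{equation}\label{Y}
Y_T=\OO(\|b\|^{-k})\quad\text{for every }k,\qquad\text{whenever }\|b\|^2\ge2\tau_T/\alpha^2 .
\end{equation}

Suppose that $m\notin V$. By \eqref{coercive}, $\|b\|^2\ge c(T^{2\gamma}+z^2)$, so \eqref{Y} applies for all $z$. By \eqref{disint}, $\E Y_T^r=O(T^{-k}e^{-\alpha T})$ for every $k$. The second case follows from Theorem \ref{upper}.

Suppose that $m\in V$. Then $\|b\|^2\sim\kappa z^2$ and $J=1/(2\alpha)$. Put $z=x\sqrt{\tau_T}$. In $\PP_z$-probability, $T/I_T\to2\alpha$, and \eqref{test} divided by $\tau_T$ tends to $\alpha\kappa x^2-1/(2\alpha)$. So for almost every $x$,
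\[
\E_zY_T^r\to(2\alpha)^r\,\mathbf 1\{2\alpha^2\kappa x^2<1\}.
\]
By \eqref{Y} and $Y_T=\OO(1)$, the integrand in \eqref{disint} is at most $C/(1+x^2)$. Hence
\[
\E Y_T^r\sim e^{-\alpha T}\,w\sqrt\kappa\,(2\alpha)^r\,\frac{2\sqrt{\tau_T}}{\alpha\sqrt{2\kappa}}\sim\widetilde{\mathcal R}_T(\theta).
\]
This is of larger order than $\mathcal R_T(\theta)$, and the third case follows.
\end{proof}

The loss in the third case cannot be reduced, even at a single parameter value.

\begin{theorem}\label{adaptlower}
Let $0<H<1$, $r>1$, $\alpha>0$ and $m\in V$. Let $\theta^-$ be the parameter with periodic mean $L+2\alpha m$ and drift coefficient $-\alpha$. If an estimator satisfies $\E_{\theta^-}|\check\alpha_T+\alpha|^r=O(T^{-r/2})$, then
\[
\liminf_{T\to\infty}\frac{\E_\theta|\check\alpha_T-\alpha|^r}{\widetilde{\mathcal R}_T(\theta)}\ge1 .
\]
\end{theorem}

\begin{proof}
By \eqref{lik}, \eqref{X} and Lemma \ref{operator}, under $\PP_\theta$,
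\begin{align*}
\log\frac{d\PP_\theta}{d\PP_{\theta^-}}&=2\alpha\,\delta(X-m)+2\alpha^2\|X-m\|^2\\
&=-\alpha T+2\alpha^2\|e_+\|^2Z^2+2\alpha Z\ip{U^*e_+}{\dB}+\tfrac12q(U^*U-\Id)+O(1).
\end{align*}
As in Lemma \ref{moments}, the last three terms are $\OO(1+|z|)$ under $\PP_z$. Fix $0<\varepsilon<\min(1,\alpha)$, and put
\[
z_T=(1-\varepsilon)\frac{\sqrt{r\log T}}{2\alpha\sqrt\kappa},\qquad
\Omega_T=\Big\{\frac{d\PP_\theta}{d\PP_{\theta^-}}\le e^{-\alpha T}T^{(1-\varepsilon)r/2}\Big\}.
\]
For $|z|\le z_T$ we have $2\alpha^2\|e_+\|^2z^2\le(1-\varepsilon)^2\frac r2\log T$. So $\PP_z(\Omega_T)\to1$ uniformly over these $z$, and \eqref{disint} gives
\[
\PP_\theta(\Omega_T)\ge(1-\varepsilon+o(1))\,\alpha^{-1}w\sqrt{r\log T}\,e^{-\alpha T}.
\]
On the other hand, the hypothesis and Markov's inequality give
\[
\PP_\theta\big(\Omega_T\cap\{|\check\alpha_T+\alpha|>\varepsilon\}\big)\le e^{-\alpha T}T^{(1-\varepsilon)r/2}\,\PP_{\theta^-}(|\check\alpha_T+\alpha|>\varepsilon)=o(e^{-\alpha T}).
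\]
On the rest of $\Omega_T$ the loss is at least $(2\alpha-\varepsilon)^r$. Let $\varepsilon\to0$.
\end{proof}

\begin{remark}
For fixed $\alpha$, the functions $L\in V$ with $m\in V$ form a subspace. The map $L\mapsto m$ is a Fourier multiplier with distinct eigenvalues. So this subspace is all of $V$ exactly when $V$ is spanned by complete pairs $\cos2\pi kt$, $\sin2\pi kt$, possibly together with the constants. For such models, including $p=0$, the price in Theorem \ref{adaptlower} is always paid. For every other choice of the $\phi_i$, adaptation is free for almost every $\mu$. For example, if the $\phi_i$ are normalized indicators of seasons, it is free exactly when $L$ is not constant, because $m$ is continuous.
\end{remark}

\section{Appendix}

\begin{lemma}\label{negative}
Let $k\geq1$, and let $Y$ be a Gaussian vector in a Hilbert space, with any mean and with covariance $\Sigma$. If $\|\Sigma\|_{op}\le C_0$ and $\tr\Sigma\ge4kC_0>0$, then $\E\|Y\|^{-2k}$ is bounded by a constant depending only on $k$ and $C_0$.
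\end{lemma}

\begin{proof}
Let $\lambda_i$ be the eigenvalues of $\Sigma$. By concavity of the logarithm,
\[
\E e^{-s\|Y\|^2}\le\prod_i(1+2s\lambda_i)^{-1/2}\le(1+2sC_0)^{-\tr\Sigma/(2C_0)}\le(1+2sC_0)^{-2k}.
\]
Integrate against $s^{k-1}ds/\Gamma(k)$ over $(0,\infty)$.
\end{proof}

We finish with the standard facts used above; see \cite{Bogachev,Nualart}. The space $\HH_T$ consists of the distributional derivatives of the Cameron--Martin paths of $B^H$ on $[0,T]$, with the Cameron--Martin norm. Time reversal $u\mapsto u(T-\cdot)$ is unitary on it. The Wiener integrals $\ip u{\dB}$, $u\in\HH_T$, form an isonormal process. Each $g\in C^1[0,T]$, extended by zero, defines an element $g^\sharp\in\HH_T$ with
\[
\ip{g^\sharp}u=\int_0^Tgu\,dt,\qquad\ip{g^\sharp}{\dB}=\int_0^Tg\,dB^H,\qquad\|g^\sharp\|^2=\frac1{2\pi}\int_\R|\hat g|^2f\,d\lambda,
\]
where $\hat g(\lambda)=\int e^{-i\lambda t}g(t)dt$. The elements $g^\sharp$ with $g\in C_c^\infty(0,T)$ are dense. By duality, if $\bar u\in L^2(\R)$ agrees with $u$ on $[0,T]$, then
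\begin{equation}\label{ext}
\|u\|^2\le\frac1{2\pi}\int_\R\frac{|\hat{\bar u}(\lambda)|^2}{f(\lambda)}d\lambda .
\end{equation}
In particular, the H\"older space of any order greater than $\max(H-\frac12,0)$ embeds continuously in $\HH_T$. Hence $\E\|K_c\dB\|^2<\infty$, and each $K_c$ is Hilbert--Schmidt on $\HH_T$.

Let $(h_i)$ be an orthonormal basis and $N_i=\ip{h_i}{\dB}$. For a Hilbert--Schmidt operator $R$, put
\[
R\dB=\sum_iN_iRh_i,\qquad q(R)=\sum_{i,j}\ip{Rh_i}{h_j}(N_iN_j-\mathbf 1_{\{i=j\}}).
\]
Then $\|R\dB\|^2=q(R^*R)+\|R\|_{HS}^2$ and
\begin{equation}\label{var}
q(R)=q(R^*),\qquad\E q(R)^2=\|R\|_{HS}^2+\tr R^2\le2\|R\|_{HS}^2 .
\end{equation}
If $R$ has finite rank, then $q(R)=\ip{R\dB}{\dB}-\tr R$.

With $k(t,s)=(s(t-s))^{1/2-H}$, the process $\mathcal M_t=\int_0^tk(t,s)dB^H_s$ is a Gaussian martingale generating the filtration of $B^H$ \cite{NVV}. Let $\omega_t$ be its variance, and put $\mathcal Qu(t)=\frac d{d\omega_t}\int_0^tk(t,s)u(s)ds$. Then $\|u\|^2=\int_0^T(\mathcal Qu)^2d\omega$. For adapted $u$ we set $\delta(u)=\int_0^T\mathcal Qu\,d\mathcal M$. This It\^o integral coincides with the divergence, so that
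\begin{equation}\label{ito}
\delta(h+K_c\dB)=\ip h{\dB}+q(K_c),\qquad h\in\HH_T .
\end{equation}
By Girsanov's theorem (see \cite{NVV,KL}) the laws $\PP_\theta$ are equivalent. Under $\PP_\theta$, the log-likelihood $\ell(\theta)=\log(d\PP_\theta/d\PP_0)$ satisfies
\begin{equation}\label{lik}
\ell(\theta_1)-\ell(\theta)=\delta(u)-\tfrac12\|u\|^2,\qquad u=L_{\theta_1}-L_\theta+(\alpha_1-\alpha)X .
\end{equation}

\begin{thebibliography}{99}
\bibitem{BEV} Bajja, S., Es-Sebaiy, K., Viitasaari, L. (2017). Least squares estimator of fractional Ornstein--Uhlenbeck processes with periodic mean. J. Korean Statist. Soc. 46.
\bibitem{BS} Basawa, I.V., Scott, D.J. (1983). Asymptotic Optimal Inference for Non-ergodic Models. Springer.
\bibitem{BEF} Belfadli, R., Es-Sebaiy, K., Farah, F.-E. (2020). Statistical analysis of the non-ergodic fractional Ornstein--Uhlenbeck process with periodic mean. arXiv:2009.00052.
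\bibitem{BCS} Bercu, B., Coutin, L., Savy, N. (2012). Sharp large deviations for the non-stationary Ornstein--Uhlenbeck process. Stochastic Process. Appl. 122.
\bibitem{Bogachev} Bogachev, V.I. (1998). Gaussian Measures. Amer. Math. Soc.
\bibitem{BD} Brockwell, P.J., Davis, R.A. (1991). Time Series: Theory and Methods, 2nd ed. Springer.
\bibitem{BL} Brown, L.D., Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. Ann. Statist. 24.
\bibitem{DFK} Dehling, H., Franke, B., Kott, T. (2010). Drift estimation for a periodic mean reversion process. Stat. Inference Stoch. Process. 13.
\bibitem{DFW} Dehling, H., Franke, B., Woerner, J.H.C. (2017). Estimating drift parameters in a fractional Ornstein Uhlenbeck process with periodic mean. Stat. Inference Stoch. Process. 20.
\bibitem{Firth} Firth, D. (1993). Bias reduction of maximum likelihood estimates. Biometrika 80.
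\bibitem{KL} Kleptsyna, M.L., Le Breton, A. (2002). Statistical analysis of the fractional Ornstein--Uhlenbeck type process. Stat. Inference Stoch. Process. 5.
\bibitem{Lax} Lax, P.D. (1959). Translation invariant spaces. Acta Math. 101.
\bibitem{LP} Le Breton, A., Pham, D.T. (1989). On the bias of the least squares estimator for the first order autoregressive process. Ann. Inst. Statist. Math. 41.
\bibitem{Lepski} Lepskii, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35.
\bibitem{NVV} Norros, I., Valkeila, E., Virtamo, J. (1999). An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. Bernoulli 5.
\bibitem{Nualart} Nualart, D. (2006). The Malliavin Calculus and Related Topics, 2nd ed. Springer.
\bibitem{Phillips} Phillips, P.C.B. (1991). To criticize the critics: an objective Bayesian analysis of stochastic trends. J. Appl. Econometrics 6.
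\bibitem{SW} Shevchenko, R., Woerner, J.H.C. (2019). Inference for fractional Ornstein--Uhlenbeck type processes with periodic mean in the non-ergodic case. arXiv:1903.08033.
\bibitem{Simon} Simon, B. (2005). Trace Ideals and Their Applications, 2nd ed. Amer. Math. Soc.
\bibitem{Tanaka} Tanaka, K. (2015). Maximum likelihood estimation for the non-ergodic fractional Ornstein--Uhlenbeck process. Stat. Inference Stoch. Process. 18.
\end{thebibliography}

\end{document}
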